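# Tight Lower Bounds for Robust Co-operative Submodular Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust co-operative costs are the motivating instance of robust submodular minimization in Iyer (2019). The ground set has $n$ weighted elements and is clustered in $l$ ways into $k$ clusters. Each cluster gives a concave discount, and a solution pays for its worst clustering. With square-root discounts, ignoring the clusterings gives a $\sqrt k$-approximation. We show that for every fixed $k\ge2$ this baseline is optimal in polynomial time, assuming the randomized Exponential Time Hypothesis (ETH). This holds under cardinality, tree, matching, path, cut and edge cover constraints. Under Gap-ETH the baseline remains optimal up to $k=\Theta(\log l/\log\log l)$, while for matroids it can be beaten once $k$ is a large multiple of $\log l$. We also determine the complexity of near-optimal solutions. For trees and paths, time $n^{\Theta(k^2+k\log l)}$ is sufficient and, under Gap-ETH, necessary. All results extend to every power discount.

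## 1 Introduction

A set function is submodular if the marginal cost of an element never grows as the set grows. Concave functions of total weight are the standard examples, and they model elements that become cheaper when chosen together. Iyer (2019, 2020) introduced Robust-SubMin, which minimizes the maximum of $l$ monotone submodular functions under a combinatorial constraint $\mathcal C$.

In the motivating applications, the functions share their weights and differ in how the elements are clustered. Fix a rational $a\in(0,1)$. Given weights $w\ge0$ on a ground set $V$ and partitions $(E^i_1,\dots,E^i_k)$ of $V$ for $i=1,\dots,l$, we study

$$
\textbf{Robust-Coop:}\quad \min_{X\in\mathcal C}F(X),\qquad F(X)=\max_{i\le l}f_i(X),\qquad f_i(X)=\sum_{j=1}^k w(X\cap E^i_j)^a .
$$

The partitions are arbitrary, and clusters may be empty. The baseline **Linear** returns a feasible set of minimum weight, and has approximation factor $k^{1-a}$. We ask how much time it takes to guarantee anything better.

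### 1.1 Motivating Applications

**Co-operative cuts:** In image segmentation, similar boundary edges share a discount (Jegelka & Bilmes, 2014). Iyer (2019, Section 1.1) takes the worst of several clusterings, so that the segmentation does not depend on one of them. With power discounts, this is Robust-Coop over s-t cuts.

**Co-operative matchings:** The same paper uses such costs for image correspondence, with Linear as a baseline. Its synthetic experiments (Section 6.1) use exactly the objective $F$ with $a=1/2$.

### 1.2 Related Work

**Submodular minimization:** Polynomial lower bounds are known for general oracle functions (Svitkina & Fleischer, 2011; Goel et al., 2009; Jegelka & Bilmes, 2014), with refinements by curvature (Iyer et al., 2013). They do not apply to fixed $k$, where a single clustering admits an approximation scheme (Iyer & Bilmes, 2019).

**Robust minimization:** The guarantees in Table 2 of Iyer (2019) take time exponential in $l$. For trees and paths, the framework of Mittal and Schulz (2013) gives a scheme for Robust-Coop whose running time has exponent $O(kl)$. With arbitrary linear scenarios, paths, cuts and assignments have almost logarithmic lower bounds (Kasperski & Zieliński, 2009), and selection has no constant approximation unless P = NP (Kasperski et al., 2013). Paths have a polylogarithmic approximation in quasi-polynomial time (Li et al., 2024). These lower bounds need scenarios that differ by unbounded factors, whereas ours agree on every singleton. We know of no earlier inapproximability result for Robust-Coop with fixed $k$.

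**Techniques:** Grouping clauses to obtain quasi-polynomial lower bounds is standard (Papadimitriou & Yannakakis, 1996; Aaronson et al., 2014). Our random groups follow Chalermsook et al. (2017). Creating a scenario for each conflicting tuple goes back to Chekuri and Khanna (2004) and Kasperski and Zieliński (2009). Our main step compresses the $n^q$ tuples of size $q$ into $2^{O(q)}\log n$ sets. The scheme enumerates small samples, as in Lipton et al. (2003) and Cheng et al. (2015). The last algorithm uses an entropy form of the mistake-bound argument of online learning (Littlestone, 1988).

### 1.3 Our Contributions

Write $\Gamma(k,l)=k^{1/a-1}(k+\log l)$. For square-root discounts, $\Gamma=k^2+k\log l$.

- **Linear is optimal.** For fixed $k$, improving its factor by any constant takes time $n^{\Omega(\log l)}$. Polynomial time remains impossible for $k\le c_1\log l/\log\log l$ (Theorem 3).
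- **The exact exponent of approximation schemes.** For trees and paths, time $n^{\Theta(\Gamma)}$ is necessary and sufficient (Theorems 5 and 6). Thus, for fixed $k$, an exponent linear in $l$ can be reduced to $\log l$ and no further.
- **Where Linear stops being optimal.** For matroid bases, it can be beaten by any constant factor in polynomial time once $k\ge K\log(2l)$ (Theorem 8).

| Constraint | Best polynomial-time factor, fixed $k$ | Exponent of $n$ for factor $1+\epsilon$: lower bound | Upper bound |
|---|---|---|---|
| Cardinality | $k^{1-a}$ | $\Omega(\log l)$ for fixed $k$ | $O(\Gamma)$ |
| Spanning trees, s-t paths | $k^{1-a}$ | $\Omega(\Gamma)$ | $O(\Gamma)$ |
| Perfect matchings, s-t cuts, edge covers | $k^{1-a}$ | $\Omega(\Gamma)$ | not addressed |

*Table 1: Bounds for Robust-Coop. The lower bounds assume Gap-ETH and the parameter ranges of Theorems 3 and 5.*

## 2 Preliminaries

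Logarithms are binary. The cardinality constraint is $|X|\ge q$. Graphs may have parallel edges, and $n$ counts edges. Algorithms may be randomized: they return a feasible set and meet their guarantee with probability at least $1/2$, which repetition amplifies. Real numbers are computed to polynomially many bits.

**The linear baseline:** By concavity, weight $z$ spread over $r$ clusters costs between $z^a$ and $r^{1-a}z^a$. Hence

$$w(X)^a\le F(X)\le k^{1-a}w(X)^a, \tag{1}$$

which gives the guarantee of Linear.

**Concentration:** Let $S$ be a sum of independent variables in $[0,\beta]$, let $M\ge\mathbb ES$, and let $0<\epsilon\le1$. The Chernoff bounds give

$$\Pr[S\ge \mathbb ES+\epsilon M],\ \ \Pr[S\le \mathbb ES-\epsilon M]\ \le\ e^{-\epsilon^2M/(3\beta)}. \tag{2}$$

Swap rounding (Chekuri et al., 2010) turns a point $x$ of a matroid base polytope into a random base $X$ with $\Pr[e\in X]=x_e$, in polynomial time. The upper-tail bound in (2) then holds for $S=\sum_{e\in X}c_e$ whenever all $c_e\in[0,\beta]$.

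**Hypotheses:** ETH states that 3SAT has no subexponential-time randomized algorithm. Gap-ETH (Dinur, 2016; Manurangsi & Raghavendra, 2017) states that there are constants $c_0,\gamma,d>0$ with the following property. Given a 3-CNF formula with $N$ clauses and at most $d$ occurrences of each variable, no bounded-error algorithm running in time $O(2^{c_0N})$ distinguishes satisfiable formulas from *far* ones. A formula is far if every assignment violates more than $\gamma N$ clauses. The occurrence bound is without loss of generality, by the linear-size reduction of Papadimitriou and Yannakakis (1991). The number $\nu$ of variables lies in $[N/d,3N]$.

**Groups and transversals:** Given sets of clauses $G_1,\dots,G_q$, called *groups*, let $U_g$ consist of the pairs $(g,\sigma)$ where $\sigma$ assigns the variables of $G_g$ and satisfies all its clauses. If some $U_g$ is empty, the formula is unsatisfiable and our reductions stop. Otherwise the ground set is $U=\bigcup_gU_g$, with unit weights. A *transversal* has one element from each $U_g$.

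**Lemma 1.** *Suppose the formula is far. Take elements whose groups together contain all but at most $\gamma N/2$ clauses. Then more than $\gamma N/(2d)$ variables receive both values from these elements.*

*Proof.* Let $Z$ be the set of such variables. Give every other assigned variable its common value, and complete the assignment arbitrarily. Every covered clause that avoids $Z$ is satisfied. Therefore $\gamma N<\gamma N/2+d|Z|$. ∎

**Lemma 2.** *For each graph constraint in Table 1, there is a graph with edge set $U$ in which every transversal is feasible and every feasible set contains a transversal.*

*Proof.* For trees and paths, join $v_{g-1}$ to $v_g$ by the parallel edges $U_g$, with terminals $v_0$ and $v_q$. For matchings and edge covers, take $q$ disjoint pairs of vertices and join the $g$th pair by $U_g$. For cuts, take $q$ internally disjoint s-t paths, the $g$th with edge set $U_g$. ∎

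**Parameters:** In the lower bounds, $k=k(n)\ge2$ and $l=l(n)$ are nondecreasing integer functions, computable in time $\mathrm{poly}(n)$, that at most double from $n$ to $n+1$. Running times refer to instances with at most $n$ elements, $k$ clusters and at most $l$ clusterings. Conditions on $k$ and $l$ are required only for large $n$.

## 3 Robust-Coop

### 3.1 Hardness of Improving on Linear

**Theorem 3.** *Fix $\epsilon\in(0,1)$ and a constraint in Table 1, and let $(\log n)^4\le l\le n$. There are constants $c,c_1,c_2>0$, with $c_1$ independent of $a$ and $\epsilon$, such that the factor $(1-\epsilon)k^{1-a}$ cannot be achieved:*

*(a) in time $n^{c\log l}$, if $k$ is fixed and Gap-ETH holds;*

*(b) in time $n^{c(\log l/\log\log l)^a}$, if $k\le c_1\log l/\log\log l$ and Gap-ETH holds;*

*(c) in time $n^{\log n/(\log\log n)^{c_2}}$, if $k$ is fixed, $l=n$ and ETH holds.*

To prove this, we must realize both ends of (1). A satisfiable formula should give a solution that every clustering leaves almost whole. For a far formula, every solution should be split evenly by some clustering. The next lemma achieves this with a very small family of sets.

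**Lemma 4.** *There is a constant $C=C(\gamma,d)$ with the following property. Let $y,q$ be integers with $C\le y\le q/2$ and $N\ge Cy\log q$. A randomized algorithm, with probability at least $0.94$, constructs $q$ groups with $|U_g|\le2^{CN/y}$ and a family $\mathcal M$ of at most $(q/y)^{Cq}\log|U|$ subsets of $U$, such that:*

1. *if the formula is satisfiable, some transversal has fewer than $y$ elements in each $M\in\mathcal M$;*
2. *if the formula is far, every $q$-element subset of $U$ is contained in some $M\in\mathcal M$.*

*The running time is polynomial in $N$, $2^{N/y}$ and $(q/y)^q$.*

*Proof.* **Groups.** Put each clause into each group independently with probability $p=\lceil\ln(4/\gamma)\rceil/y$. By (2), a given group has more than $2pN$ clauses with probability at most $e^{-pN/3}$. A given collection of $y$ groups misses each clause with probability at most $\gamma/4$. It therefore misses more than $\gamma N/2$ clauses with probability at most $e^{-\gamma N/12}$.

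There are at most $q^y$ such collections. For large $C$, with probability at least $0.98$, every group has at most $2pN$ clauses and any $y$ groups miss at most $\gamma N/2$ clauses. We abort if a group is too large, and condition on both properties. Each group then has at most $6pN$ variables, which bounds $|U_g|$.

**Sketches.** Set

$$\eta=\frac{\gamma}{6d},\qquad b=\left\lceil\frac1\eta\ln\left(4\binom qy\right)\right\rceil,\qquad L=24dpbq .$$

Then $b=O(y\log(q/y))$ and $L=O(q\log(q/y))$. Let $B$ be the set of variables obtained in $b$ independent uniform draws, and let $B_g$ be its intersection with the variables of group $g$.

A *sketch* on $B$ is a sequence $(g_1,z_1),\dots,(g_q,z_q)$ with

$$g_1\le\dots\le g_q,\qquad z_j\in\{0,1\}^{B_{g_j}},\qquad \sum_j|B_{g_j}|\le L.$$

There are at most $4^q2^L$ sketches. Call a sketch *contradictory* if no assignment to $B$ agrees with entries from $y$ distinct groups. We can check this by trying all assignments to $B$. A contradictory sketch defines the set

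$$M=\{(g,\sigma)\in U:\ (g,\sigma|_{B_g})\text{ is an entry of the sketch}\}.$$

Draw $\lceil q\log|U|\rceil+5$ independent sets $B$. Let $\mathcal M$ consist of the empty set and the sets defined by all contradictory sketches on them. The bounds on size and time follow.

**Property 1.** Restrict a satisfying assignment to each group. If the resulting transversal had $y$ elements in some $M$, the assignment would agree with entries from $y$ distinct groups of a contradictory sketch. This is impossible.

**Property 2.** Fix a $q$-element set $X$, which need not be a transversal, and consider one random $B$. By Lemma 1, any $y$ elements of $X$ from distinct groups give both values to at least $\eta\nu$ variables. The probability that $B$ misses these variables for some such choice of $y$ elements is at most $\binom qy e^{-\eta b}\le1/4$. Also,

$$\mathbb E\sum_{(g,\sigma)\in X}|B_g|\le qb\cdot\frac{6pN}{\nu}\le\frac L4,$$

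so this sum exceeds $L$ with probability at most $1/4$.

With probability at least $1/2$, restricting the elements of $X$ to $B$ thus gives a contradictory sketch. The set it defines contains $X$. All the draws fail for $X$ with probability at most $|U|^{-q}/32$. A union bound over $X$ leaves total failure probability at most $0.02+1/32<0.06$. ∎

*Proof of Theorem 3.* Apply Lemma 4 with $q$ a multiple of $k$. A uniformly random colouring $\chi:U\to[k]$ splits a given $q$-set evenly with probability

$$\frac{q!}{((q/k)!)^k\,k^q}\ge\frac{q!}{q^q}\ge e^{-q}.$$

Draw $\lceil e^q(q\ln|U|+4)\rceil$ colourings. With probability at least $0.98$, every $q$-set is split evenly by one of them.

For each $M\in\mathcal M$ and each drawn $\chi$, create a clustering. An element $e\in M$ goes to cluster $\chi(e)$, and all other elements go to cluster 1. The number of clusterings is at most

$$(q/y)^{C'q}(\log|U|)^2, \tag{3}$$

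where $C'$ depends only on $\gamma$ and $d$.

If the formula is satisfiable, the transversal $X^*$ of property 1 always has fewer than $y$ elements outside cluster 1. Hence

$$F(X^*)\le q^a+\min\{y,\ k^{1-a}y^a\}. \tag{4}$$

If the formula is far, every $q$-set is split evenly by some clustering. By monotonicity,

$$F(X)\ge k^{1-a}q^a\qquad\text{whenever }|X|\ge q. \tag{5}$$

These bounds apply to the cardinality constraint and, by Lemma 2, to all the others.

For (a), fix a multiple $r$ of $k$ with $k^{1-a}r^{-a}\le\epsilon$, and put

$$y=\left\lfloor\frac{\log l}{2C'r\log r}\right\rfloor,\qquad q=ry.$$

For (b), put $c_1=1/(2C')$. Let $q$ be the largest multiple of $k$ not exceeding $c_1\log l/\log\log l$, and let $y=\lfloor\epsilon q^a\rfloor$. Note that $q$ is at least half of that upper limit.

In both cases $(q/y)^{C'q}\le\sqrt l$, and (4) is at most $(1+\epsilon)q^a$. Since $(1-\epsilon)(1+\epsilon)<1$, a $(1-\epsilon)k^{1-a}$-approximation distinguishes (4) from (5).

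Given a large $N$, choose the least $n$ with $y(n)\log n\ge2CN$. By minimality and our conventions on $k$ and $l$, we have $N=\Theta(y\log n)$. Since $y\to\infty$ and $q=O(\log n)$, the hypotheses of Lemma 4 hold. Moreover, $|U|\le q\sqrt n\le n$, and (3) is at most $\sqrt l\,(\log n)^2\le l$.

The reduction takes time $\mathrm{poly}(n)=2^{o(N)}$. An algorithm running in time $n^{c'y}$ would therefore solve the gap problem in time $2^{O(c'N)}$. For small $c'$ this contradicts Gap-ETH, which proves (a) and (b).

For (c), ETH excludes time $2^{o(N_0)}$ for formulas with $N_0$ clauses (Impagliazzo et al., 2001). Dinur (2007) reduces these in polynomial time to the gap problem, for some constants $\gamma,d$, with $N=N_0(\log N_0)^{O(1)}$. Use the parameters of (a) with $l=n$, so that $N=\Theta((\log n)^2)$. The total time is $2^{O(N/(\log N)^{c_2})}$, which is $2^{o(N_0)}$ for large $c_2$. ∎

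### 3.2 Hardness of Approximation Schemes

When $k$ grows, a small fraction of a solution can carry a constant fraction of its cost. Each clustering can then inspect a different small part of a much larger solution. This raises the exponent from $\log l$ to $\Gamma$.

**Theorem 5.** *Assume Gap-ETH, and let $(k^{1/a}\log n)^4\le l\le n$. There are constants $\epsilon_0,c>0$, independent of $k$ and $l$, such that no algorithm achieves factor $1+\epsilon_0$ in time $n^{c\,\Gamma(k,l)}$ under any graph constraint in Table 1.*

*Proof.* We distinguish two cases.

- Case I, $k>\frac12\log l$: put $h=\lfloor(k-1)/2\rfloor$ and $u=1$.
- Case II, $k\le\frac12\log l$: put $h=k-1$ and $u=\lfloor\log l/(2h)\rfloor$.

Fix a constant $A\ge48d^2/\gamma$ with $(A-2)^{a-1}\le(2^a-1)/2$. Let $m=hu$ and $q=\lceil Auh^{1/a}\rceil$. In both cases,

$$q=\Theta(\Gamma),\qquad q\ge Am,\qquad q^a=O(hu^a).$$

Choose the least $n$ with $q(n)\log n\ge12N$, so that $N=\Theta(q\log n)$. Partition the clauses into $q$ groups of at most $2N/q$ clauses each. Since $q=O(n^{1/4})$, we have $|U|\le q2^{6N/q}\le n$.

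**Batches.** A *test* is a variable together with two distinct groups containing it. A transversal *fails* the test if its two elements disagree on that variable. The tests form a multigraph on the groups, with maximum degree at most $6dN/q$ and at most $3dN$ edges. Greedily partition the edges into at most $12dN/q$ matchings. Split each matching into *batches* of exactly $m$ tests, discarding the remainder. At most $12dNm/q\le\gamma N/(4d)$ tests are discarded. The number of batches is at most

$$3dN/m=O(k^{1/a-1}\log n)\le\sqrt l.$$

If the formula is satisfiable, some transversal fails no test. If it is far, Lemma 1 shows that every transversal fails more than $\gamma N/(4d)$ retained tests. It then fails at least $\eta m$ tests of some batch, where $\eta=\gamma/(12d^2)$. In particular, if there is no batch, the formula is not far and we stop.

**Case I.** Create one clustering per batch. Each test has two clusters, which divide the elements of its two groups according to the value of its variable. All remaining elements form one more cluster. This is well defined because a batch is a matching, and it uses $2m+1\le k$ clusters. A transversal that fails $D$ tests of the batch costs

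$$Q+(2-2^a)D,\qquad\text{where }Q=(q-2m)^a+2^am=O(m).$$

So the optimum is at most $Q$ for satisfiable formulas and at least $Q+\Omega(m)$ for far ones.

**Case II.** Number the tests of each batch $1,\dots,m$, and order the two groups of each test. Create one clustering for each batch and each $z\in\{0,1\}^m$. As $2^m\le\sqrt l$, there are at most $l$ clusterings.

For test $j$, mark the elements of its first group that give its variable the value $z_j$. Also mark the elements of its second group that give it the value $1-z_j$. These marked elements go to cluster $\lceil j/u\rceil\in[h]$. All unmarked elements go to cluster $k$.

A transversal that fails no test has exactly one marked element per test, for every $z$. Its cost is

$$Q=(q-m)^a+hu^a=O(hu^a).$$

Now take a transversal that fails $D\ge\eta m$ tests of some batch. Let $z$ record the values given by its elements in the first groups. Cluster $i\le h$ then holds $u+D_i$ of its elements, where $0\le D_i\le u$ and $\sum_iD_i=D$. By concavity,

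$$(u+D_i)^a\ge u^a+(2^a-1)u^{a-1}D_i,$$

$$(q-m-D)^a\ge(q-m)^a-(q-2m)^{a-1}D.$$

Since $q-2m\ge(A-2)u$, the choice of $A$ shows that the cost is at least

$$Q+\tfrac12(2^a-1)u^{a-1}D=Q+\Omega(hu^a).$$

In both cases the gap is at least $1+2\epsilon_0$, for some $\epsilon_0>0$ depending only on $a,\gamma,d$. Lemma 2 transfers it to each graph constraint. The reduction takes time $\mathrm{poly}(n)=2^{o(N)}$, and $n^{c\Gamma}=2^{O(cN)}$. For small $c$, this contradicts Gap-ETH. ∎

### 3.3 Sampled Majorization Algorithm

We now show that the exponents in Theorems 3(a) and 5 are optimal.

**Theorem 6.** *For every fixed $\epsilon>0$, Robust-Coop over matroid bases or s-t paths has a $(1+\epsilon)$-approximation running in time $n^{O(\Gamma(k,l))}$ times a polynomial in the input size.*

Like the majorization-minimization method of Iyer (2019), the algorithm replaces each $f_i$ by a linear upper bound. One small sample of the optimal solution identifies good bounds for all $l$ functions at once.

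We use the following normalization here and in Section 3.4. Let $X^*$ be optimal, with value $\mathrm{OPT}$. If $w(X^*)=0$, Linear is exact. Otherwise, guess the heaviest element of $X^*$ and a power of two, and rescale so that $\frac12\le w(X^*)\le1$. Then $\mathrm{OPT}\ge\frac12$ by (1). Guessing means trying all possibilities and returning the best set found.

**Lemma 7.** *Let $\mathcal C$ consist of matroid bases or s-t paths, and let $\Lambda\ge1\ge\epsilon>0$. Let $L_i(X)=b_i+\sum_{e\in X}c_i(e)$, where $b_i\ge0$ and $0\le c_i(e)\le\Lambda w(e)$. Suppose some $X^*\in\mathcal C$ has $w(X^*)\le1$ and $\max_iL_i(X^*)\le Z$, where $Z\ge\frac12$. With $n^{O(\Lambda\log(2l)/\epsilon^2)}$ guesses and polynomial time per guess, we can find $X\in\mathcal C$ with $\max_iL_i(X)\le(1+\epsilon)Z$.*

*Proof.* Put $\delta=\epsilon^2/(12\Lambda\ln(2l))$, and call an element *heavy* if its weight exceeds $\delta$.

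For a matroid, guess the at most $1/\delta$ heavy elements of $X^*$. Fix these to 1 and all other heavy elements to 0. Minimize $\max_iL_i$ over the resulting face of the base polytope, and apply swap rounding.

For paths, cut $X^*$ greedily into heavy edges and maximal subpaths of weight at most $\delta$. Two consecutive pieces weigh more than $\delta$ together, so there are $O(1/\delta)$ pieces. Guess the heavy edges and the endpoints of the other pieces. Round weights down to multiples of $\delta/n$. For each light piece, consider the walks between its endpoints with at most $n$ edges and rounded weight at most $\delta$. They include the piece itself, and have true weight at most $2\delta$. They are the source-sink paths of a polynomial-size acyclic graph whose states record the vertex, the number of steps and the rounded weight.

Minimize $\max_iL_i$ over one unit flow in each such graph. Sample a walk from each flow independently, concatenate the walks with the heavy edges, and delete cycles. Deletion does not increase any cost.

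In both cases the linear program has value at most $Z$ for the correct guess. Each randomly chosen element or walk contributes at most $2\Lambda\delta$ to $L_i$. By (2), $L_i$ exceeds $(1+\epsilon)Z$ with probability at most $e^{-\epsilon^2Z/(6\Lambda\delta)}\le1/(2l)$. A union bound finishes the proof. ∎

*Proof of Theorem 6.* Assume $\epsilon\le\frac12$, and set

$$\tau=(\epsilon/k)^{1/a},\qquad\mu=k\tau,\qquad\Lambda=\tau^{a-1},\qquad m=\left\lceil\frac{3(k+\ln(2l))}{\epsilon^2\mu}\right\rceil=O(\Gamma).$$

Note that $k\tau^a=\Lambda\mu=k^{1-a}\mu^a=\epsilon$.

Make $m$ independent draws. Each is $e\in X^*$ with probability $w(e)$, and is blank with the remaining probability. Let $z^i_j$ be the fraction of draws in $E^i_j$. Its mean is $x^i_j=w(X^*\cap E^i_j)$. By (2) and a union bound over $2^{k+1}l$ events, some outcome satisfies

$$|z^i(J)-x^i(J)|\le\epsilon\max\{x^i(J),\mu\}\qquad\text{for all }i\text{ and all }J\subseteq[k]. \tag{6}$$

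Guess this outcome among the $(n+1)^m$ possibilities.

Fix $i$, drop the superscript, and put $v_j=z_j+\tau$. Taking tangents at the points $v_j$ gives

$$f_i(X)\le L_i(X):=(1-a)\sum_jv_j^a+a\sum_jv_j^{a-1}\,w(X\cap E_j).$$

The coefficient of each element $e$ is at most $\Lambda w(e)$. We bound the two sums at $X^*$.

Let $J^+=\{j:z_j>(1+\epsilon)x_j\}$. By (6), $x(J^+)<\mu$ and hence $z(J^+)\le2\mu$. Therefore

$$\sum_jv_j^a\le k\tau^a+k^{1-a}(2\mu)^a+(1+\epsilon)f_i(X^*)\le3\epsilon+(1+\epsilon)f_i(X^*).$$

Let $J^-=\{j:z_j<(1-\epsilon)x_j\}$. Again (6) gives $x(J^-)<\mu$, so

$$\sum_jv_j^{a-1}x_j\le\Lambda\mu+(1-\epsilon)^{a-1}f_i(X^*)\le\epsilon+(1+2\epsilon)f_i(X^*).$$

As $\mathrm{OPT}\ge\frac12$, we get $L_i(X^*)\le(1+8\epsilon)\mathrm{OPT}$ for every $i$. Lemma 7 yields $X$ with $F(X)\le(1+\epsilon)(1+8\epsilon)\mathrm{OPT}$. Since $\Lambda\log(2l)=O(\Gamma)$, rescaling $\epsilon$ proves the theorem. ∎

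### 3.4 Entropy Branching Algorithm

For cardinality and tree constraints, the range of $k$ in Theorem 3(b) is optimal up to a factor $O(\log\log l)$.

**Theorem 8.** *For every fixed $\epsilon\in(0,1)$ there is a constant $K$ such that, when $k\ge K\log(2l)$, Robust-Coop over matroid bases has a polynomial-time $\epsilon k^{1-a}$-approximation.*

*Proof.* We obtain the factor $6\epsilon k^{1-a}$, which suffices. Normalize as in Section 3.3. If $\mathrm{OPT}>1/\epsilon$, Linear has cost at most $k^{1-a}$ and we are done. Assume $\mathrm{OPT}\le1/\epsilon$, and define the constants

$$\beta=\epsilon^{1/a},\qquad\theta=(\epsilon\beta/8)^{1/(1-a)},\qquad b=\lceil2/\theta\rceil,\qquad\sigma=\beta/(2b).$$

A fractional base $x$ with $\sum_ew(e)x_e\le1$ defines a distribution $p(e)=w(e)x_e$, with the remaining mass on a dummy element. Let $P$ be the polytope of these distributions, and let $p^*$ correspond to $X^*$. In each clustering, at most $b/2$ clusters have $p^*$-mass above $\theta$. The others have total $p^*$-mass at most $\theta^{1-a}\mathrm{OPT}\le\beta/8$.

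**Branching.** Entropy, measured in nats, is 1-strongly concave in the $\ell_1$ norm. By convex programming, find $p\in P$ within $\ell_1$-distance $\sigma/4$ of the entropy maximizer. Call a cluster *small* if its $p$-mass is at most $\sigma$. If the small clusters of every clustering have total mass at most $\beta$, record $p$ and end this branch.

Otherwise, take a violating clustering. Greedily combine its small clusters into $b$ disjoint bins, each of mass in $[\sigma,2\sigma)$. For each bin, recurse on the part of $P$ where that bin has mass at most $\sigma/2$, unless this part is empty.

At least $b/2$ bins contain no cluster of $p^*$-mass above $\theta$. One of them has $p^*$-mass at most $\beta/(4b)=\sigma/2$. So some branch always retains $p^*$.

Every point of a child polytope is at distance at least $\sigma/4$ from its parent's entropy maximizer. The maximum entropy thus drops by at least $\sigma^2/32$ per level. The depth is $O(\log n)$ and the branching factor is constant, so the search takes polynomial time. The branch that retains $p^*$ ends by recording a distribution.

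**Rounding.** Apply swap rounding to the fractional base of a recorded distribution, and put $\delta=\beta/(3\ln(4l))$. By Markov's inequality and (2), both of the following hold with probability at least $1/2$:

- $w(X)\le4$;
- in every clustering, the elements of $X$ of weight at most $\delta$ that lie in small clusters weigh at most $2\beta$ in total.

In each clustering, the rest of $X$ then occupies at most $1/\sigma+4/\delta=O(\log(2l))$ clusters. For large $K$,

$$F(X)\le4^a(1/\sigma+4/\delta)^{1-a}+k^{1-a}(2\beta)^a\le3\epsilon k^{1-a}\le6\epsilon k^{1-a}\,\mathrm{OPT}.\qquad∎$$

### 3.5 Analysis of the Bounds

**The role of ETH:** For fixed $k$, Theorem 6 is a quasi-polynomial scheme under cardinality, tree and path constraints. For these constraints, Theorem 3 cannot be strengthened to NP-hardness unless NP has randomized quasi-polynomial algorithms.

**Other discounts:** Replace $z^a$ by a fixed, efficiently computable, continuous, increasing concave function $\psi$ with $\psi(0)=0$. By concavity, Linear has factor $\rho=\sup_{z>0}k\psi(z/k)/\psi(z)$. Choose a rational $z$ that nearly attains the supremum, and give each element weight $z/q$ in the proof of Theorem 3. Then (4) becomes at most $\psi(z)+k\psi(z/r)$, and (5) becomes $k\psi(z/k)$. Taking $r$ large proves parts (a) and (c) with $\rho$ in place of $k^{1-a}$.

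**Perturbed modular costs:** Suppose the $f_i$ are modular and agree on each element within a fixed factor $\lambda>1$. Minimizing $w(e)=\min_if_i(e)$ gives factor $\lambda$. For each $M$ in Lemma 4, charge $\lambda$ for elements of $M$ and 1 for all others. The optimum is at most $q+(\lambda-1)y$ for satisfiable formulas, and is $\lambda q$ for far ones. Thus parts (a) and (c) of Theorem 3 also rule out the factor $(1-\epsilon)\lambda$. Lemma 7 with $\Lambda=\lambda$ gives a scheme with the matching exponent $O(\log l)$ for matroid bases and paths.

## 4 Conclusions

With few clusters and many clusterings, no polynomial-time algorithm for robust co-operative costs has a better worst-case factor than the baseline that ignores co-operation, assuming ETH. For fixed $k$ under cardinality, tree and path constraints, the achievable factor falls from $k^{1-a}$ to $1+\epsilon$ at running time $n^{\Theta(\log l)}$, assuming Gap-ETH. For trees and paths, the exponent is also determined as a function of $k$.

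We leave open the $\log\log l$ gap between Theorems 3(b) and 8, and whether the scheme of Theorem 6 extends to perfect matchings.

## References

Aaronson, S., Impagliazzo, R., & Moshkovitz, D. (2014). AM with multiple Merlins. *CCC*.

Chalermsook, P., Cygan, M., Kortsarz, G., Laekhanukit, B., Manurangsi, P., Nanongkai, D., & Trevisan, L. (2017). From Gap-ETH to FPT-inapproximability: Clique, dominating set, and more. *FOCS*.

Chekuri, C., & Khanna, S. (2004). On multidimensional packing problems. *SIAM J. Comput.*, 33(4).

Chekuri, C., Vondrák, J., & Zenklusen, R. (2010). Dependent randomized rounding via exchange properties of combinatorial structures. *FOCS*.

Cheng, Y., Cheung, H. Y., Dughmi, S., Emamjomeh-Zadeh, E., Han, L., & Teng, S.-H. (2015). Mixture selection, mechanism design, and signaling. *FOCS*.

Dinur, I. (2007). The PCP theorem by gap amplification. *J. ACM*, 54(3).

Dinur, I. (2016). Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. *ECCC* TR16-128.

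Goel, G., Karande, C., Tripathi, P., & Wang, L. (2009). Approximability of combinatorial problems with multi-agent submodular cost functions. *FOCS*.

Impagliazzo, R., Paturi, R., & Zane, F. (2001). Which problems have strongly exponential complexity? *JCSS*, 63(4).

Iyer, R. (2019). A unified framework of constrained robust submodular optimization with applications. arXiv:1906.06393.

Iyer, R. (2020). Robust submodular minimization with applications to cooperative modeling. *ECAI*. arXiv:2001.09360.

Iyer, R., & Bilmes, J. (2019). Near optimal algorithms for hard submodular programs with discounted cooperative costs. *AISTATS*.

Iyer, R., Jegelka, S., & Bilmes, J. (2013). Curvature and optimal algorithms for learning and minimizing submodular functions. *NIPS*.

Jegelka, S., & Bilmes, J. (2014). Graph cuts with interacting edge costs: Examples, approximations, and algorithms. arXiv:1402.0240.

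Kasperski, A., Kurpisz, A., & Zieliński, P. (2013). Approximating the min-max (regret) selecting items problem. *Inf. Process. Lett.*, 113.

Kasperski, A., & Zieliński, P. (2009). On the approximability of minmax (regret) network optimization problems. *Inf. Process. Lett.*, 109.

Li, S., Xu, C., & Zhang, R. (2024). Polylogarithmic approximations for robust s-t path. *ICALP*.

Lipton, R., Markakis, E., & Mehta, A. (2003). Playing large games using simple strategies. *EC*.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2.

Manurangsi, P., & Raghavendra, P. (2017). A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*.

Mittal, S., & Schulz, A. S. (2013). A general framework for designing approximation schemes for combinatorial optimization problems with many objectives combined into one. *Oper. Res.*, 61(2).

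Papadimitriou, C., & Yannakakis, M. (1991). Optimization, approximation, and complexity classes. *JCSS*, 43(3).

Papadimitriou, C., & Yannakakis, M. (1996). On limited nondeterminism and the complexity of the V-C dimension. *JCSS*, 53(2).

Svitkina, Z., & Fleischer, L. (2011). Submodular approximation: Sampling-based algorithms and lower bounds. *SIAM J. Comput.*, 40(6).
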